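# Twisted clusterings: lower bounds for split-and-merge clustering in sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In the distributed clustering algorithm of Eyal, Keidar and Rom, each of $n$ nodes keeps at most $k$ clusters, whose weights are multiples of a quantum $q$. A node repeatedly sends half of each cluster to a neighbor and merges what it receives. We prove worst-case lower bounds for every *faithful* merge rule, i.e., one that never merges across a wide gap between tight groups of comparable weight. The original closest-centroid rule is faithful, and so is optimal local $k$-means. Our networks are synchronous, undirected and regular, and use round robin after a start-up phase.

For fixed $k\ge4$, small $q$ and $n\ge C\log(1/q)$, we construct planar inputs on which the nodes disagree for $\Omega(n/q)$ rounds, although averaging to accuracy $\varepsilon$ on the same network takes $O(\log(n/q)\log(1/\varepsilon))$ rounds. The final $k$-means cost is $\Omega(n/\log(n/q))$ times the optimum. For exponentially small $q$, the time is $2^{\Omega(n)}$. For fixed $k\ge6$, inputs in $\mathbb R^3$ and $q$ given in binary, we prove that approximating the cost of the limit clustering is PSPACE-hard.

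**Keywords** Distributed clustering · Gossip · Lower bounds · PSPACE-hardness

## 1 Introduction

A sensor network often has to describe its readings by a few clusters without gathering them in one place. Eyal, Keidar and Rom [5] proposed a generic algorithm for this task. Nodes split their clusters, pass halves to their neighbors, and compress what they receive using a merge rule supplied by the application. The main theorem of [5] states that the process converges for every such rule.

That theorem says neither when the process converges nor to what. Its authors attribute the first omission to asynchrony and arbitrary topology, and the second to the freedom in choosing the rule. In their simulations, the algorithm is about as fast as Push-Sum averaging [6], which is its special case $k=1$.

One may therefore hope for a stronger theorem when the network is synchronous, averaging on it is fast, and the rule is good. Is clustering then fast as well? Is its result nearly optimal, or at least predictable? We show that in the worst case it is none of these.

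The reason is that clusters carry no names, so a node matches incoming clusters to its own by proximity. Every such matching may be obvious, and yet the matchings around a cycle may compose to a nontrivial permutation. We call such a cycle *twisted*. A twisted cycle of small weight survives for a long time, and meanwhile mixes the clusters of the whole network. Twisted cycles can also be copied and concatenated, which lets the network compute.

In Sect. 3 we define faithful rules, which are constrained only when the right merge is obvious. Sect. 4 presents a generic construction, which we instantiate twice. Our contributions, each valid for every faithful rule, are these:

- For fixed $k\ge4$ in the plane, agreement can take $\Omega(n/q)$ rounds on a network that averages quickly, and the final cost can be $\Omega(n/\log(n/q))$ times the optimum. This requires small $q$ and $n\ge C\log(1/q)$ (Sect. 5).
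- This time bound is tight up to a factor $O(\log^2(n/q))$ among networks that spread information equally fast, as long as no cluster of the minimal weight $q$ is split (Sect. 5).
- For fixed $k\ge6$ in $\mathbb R^3$, with $q$ given in binary, it is PSPACE-hard to tell whether the final cost is at most $n^{-1/2}$ or at least a constant (Sect. 6).

## 2 Related work

The closest work is [5]. We know of no published lower bound that separates its convergence time from that of averaging, and of no hardness result for its limit. Kempe et al. [6] and Boyd et al. [3] bound the time of gossip averaging. Our upper bound uses the quadratic potential that is customary in that literature.

For Lloyd's centralized $k$-means method, Vattani [11] proves an exponential lower bound in the plane, and Roughgarden and Wang [10] prove that computing the outcome is PSPACE-complete. These results concern one particular procedure, which takes polynomially many iterations when $k$ and the dimension are both fixed (see [11]). Ours hold with both fixed, and for a whole class of rules. Chistikov et al. [4] prove PSPACE-completeness for opinion diffusion, where nodes make threshold decisions. In our simulation, nodes only average nearly equal clusterings.

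Twisted states are known in rings of oscillators [12]. Markdahl [7] shows that non-contractible loops obstruct synchronization on manifolds. We use this idea in the space of unordered $k$-tuples of points. There the twist does not survive forever, and the question is how long it lasts. Bayram et al. [2] study a notion of holonomy for linear gossip with prescribed matrices.

Computing AND by a commutator of 5-cycles is Barrington's technique [1], and we use his pair of cycles. Computing with permutations stored as topological data comes from the anyon computers of Ogburn and Preskill [9] and Mochon [8]. Our part is to realize such a computer by the algorithm's own splits and merges, without letting two centroids collide and with little enough mixing to last exponentially long.

## 3 Model and problem definitions

### 3.1 Network model

The $n$ nodes form a connected undirected graph and operate in synchronous rounds. In each round, every node sends one message to one neighbor, and then all messages are delivered. Time $t$ is the end of round $t$.

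A *round-robin network* of degree $P$ is a $P$-regular graph with a schedule. During a start-up phase, each node sends to a prescribed sequence of neighbors. Afterwards, it cycles forever through a fixed ordering of its $P$ neighbors.

### 3.2 The algorithm

Node $i$ has an input $val_i$ in the unit ball of $\mathbb R^d$. A cluster $c$ is a set of weighted inputs, with total weight $w(c)$ and centroid $\mu(c)$. Initially, each node holds its input as a cluster of weight 1.

To send, a node splits each of its clusters into two halves with the same centroid, rounding their weights to multiples of $q$, and gives away one half of each. On receipt, a *merge rule* (the function `partition` of [5]) divides the kept and received clusters into at most $k$ sets, and each set is merged. Messages of the same round may be handled together or one at a time. By *Push-Sum* we mean the case $k=1$, run on the same schedule.

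**Definition 1** (*Faithful rule*) Let $0<\eta\le1/2$. An *$\eta$-grouping* of a set of clusters, each heavier than $q$, is a division into at most $k$ groups such that:

1. The total weights of any two groups differ by a factor of at most $k$.
2. For some $G>0$, centroids in different groups are at least $G$ apart, and centroids in the same group are at most $\eta G$ apart.

A rule is *$\eta$-faithful* if it never merges clusters from different groups of an $\eta$-grouping of its input.

The constant $\eta$ may be arbitrarily small. The rule is otherwise unrestricted, and may use randomness, node identities or history. Some condition is needed, since the rule that merges everything is Push-Sum.

**Claim** *The closest-centroid rule (Algorithm 2 of [5]) is $1/4$-faithful. A rule that picks an optimal weighted $k$-means partition of the centroids is $1/(5k)$-faithful.*

*Proof* The first rule unites the two sets with closest centroids as long as more than $k$ sets remain. Suppose it has not yet mixed groups. Then two of the sets lie in one group, at distance at most $G/4$, whereas sets in different groups are at least $G/2$ apart. So the next step does not mix groups either.

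For the second rule, let $W$ be the total weight. The grouping costs at most $WG^2/(25k^2)$. Each group weighs at least $W/k^2$, so a group with no center within $G/4$ of any of its points would cost more. Hence, in an optimal partition, every point is within $G/4+\eta G<G/2$ of its center. Points that share a center are therefore in the same group. □

### 3.3 Disagreement and cost

**Definition 2** (*Disagreement*) The nodes *$\varepsilon$-disagree* if some centroid at one node is at distance at least $\varepsilon$ from all centroids at another node.

The $k$-means cost at time $t$ is a sum over all clusters in the network:

$$
\mathrm{cost}(t)=\frac1n\sum_c\sum_{\langle val,\alpha\rangle\in c}\alpha\,|val-\mu(c)|^2
=\frac1n\Big(\sum_i|val_i|^2-\sum_c w(c)|\mu(c)|^2\Big). \tag{1}
$$

In a round, each half of a cluster moves from its own centroid to the centroid of the cluster in which it ends up. By the variance decomposition, $n\cdot\mathrm{cost}$ grows by the weighted sum of these squared displacements. Thus the cost is nondecreasing, and by (1) it is at most 1. We call its limit the *final cost*. We write OPT for the least mean squared distance from the inputs to a set of $k$ centers.

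From now on $k$ and $\eta$ are fixed, and constants may depend on both. Logarithms are binary, and $1/q$ is a power of two.

## 4 Generic construction

### 4.1 Example: a twisted path

Take a triangle $x_1x_2x_3$ and a long path of nodes indexed by $\theta\in[0,1]$. Let node $\theta$ hold the centroids

$$(1-\theta)x_1+\theta x_2,\qquad(1-\theta)x_2+\theta x_3,\qquad(1-\theta)x_3+\theta x_1 .$$

Adjacent nodes nearly agree, so a faithful rule simply averages their centroids in pairs. Both ends hold the same set $\{x_1,x_2,x_3\}$, so both can be attached to a large body of nodes holding that set. The result is a cycle that stores the permutation $(123)$. Averaging does not straighten the path, because the centroids are already linear in $\theta$. The path only pulls on the rest of the network, at a rate proportional to its weight.

### 4.2 Configurations

A *configuration* is a tuple $Y=(y_1,\dots,y_k)$ of points in the unit ball. We use the norm $\|Y\|=\max_p|y_p|$. All our permutations act on $\{1,\dots,k\}$, fix $k$, and are composed from right to left. *Relabeling* $Y$ by $g$ gives $Yg=(y_{g(1)},\dots,y_{g(k)})$. This preserves distances, and $(Yg)h=Y(gh)$.

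**Definition 3** (*Safety*) A pair $(g,h)$ is *safe* if none of $g,h,gh$ has a cycle of length two, and no $p$ satisfies $g(p)=h(p)\ne p$. Given a base configuration $X$, the *safe sets* are:

1. the segments $[X,Xg]$, where $g$ has no cycle of length two;
2. if $d=3$, also the triangles $\mathrm{conv}\{X,Xh,Xgh\}$, where $(g,h)$ is safe.

The following lemma is proved in Appendix A.

**Lemma 1** (No collisions) *For $d\in\{2,3\}$, there are a rational configuration $X$ and a constant $\sigma>0$ such that the points of every configuration in a safe set are pairwise at least $\sigma$ apart.*

Fix $X$ and $\sigma$. Let $K$ be the least power of two with $K\ge k$, and set

$$m=\lceil160/(\eta\sigma)\rceil,\qquad\gamma=1/m,\qquad\delta=4q,\qquad\kappa=K\delta/2 .$$

Note that $\gamma\le\sigma/320$.

### 4.3 Sites

The nodes are divided into $2N$ *sites*, where $N$ is a power of two. Each site has $2^r$ nodes, indexed by $\mathbb F_2^r$.

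A site has *configuration $Y$ and weight $w$* if each of its nodes holds $k$ clusters with distinct centroids $y_1,\dots,y_k$ and weights $w,\dots,w,(K-k+1)w$. Labels exist only in the analysis, so the site equally has configuration $Yg$. Site weights will always be positive multiples of $\delta$, so no rounding occurs and every half is heavier than $q$.

Site $u$ sends to site $v$ with *offset* $\xi\ne0$ by having each node $(u,z)$ send to $(v,z+\xi)$. We use three operations, each lasting one round:

- An *idle* site sends to itself. Sites are idle unless stated otherwise.
- In an *exchange*, two sites send to each other.
- When $u$ *pours* into $v$, it sends to $v$ while $v$ is idle.

An exchange is *good* if, for some labelings, the two configurations are at most $40\gamma$ apart and one of them is within $2\gamma$ of a safe set.

**Lemma 2** (Forced merges) *Under an $\eta$-faithful rule, idling changes nothing, and a pour between equal configurations only transfers half of the sender's weight. After a good exchange between $(Y,w)$ and $(Y',w')$, both sites have weight $(w+w')/2$ and configuration $(wY+w'Y')/(w+w')$.*

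*Proof* Group a receiving node's clusters by label. Group weights differ by a factor of at most $K-k+1\le k$. In the first two cases, groups have diameter zero. In a good exchange, they have diameter at most $40\gamma\le\eta\sigma/4$ and are at least $\sigma-84\gamma\ge\sigma/2$ apart. So this is an $\eta$-grouping with exactly $k$ groups. The rule outputs at most $k$ sets and does not mix groups, so it outputs the groups. □

We designate $N$ sites as *light* and $N$ as *heavy*, and give each light site its own heavy *twin*. After start-up, their weights are $\delta$ and $2/K-\delta$ respectively. Let $j=\log(1/(K\delta))$. To *reset* a light site $v$ with twin $u$:

1. $u$ and $v$ exchange;
2. $u$ pours into $v$ for $j$ rounds;
3. $u$ and $v$ exchange;
4. $v$ pours into $u$ for $j$ rounds.

Steps 2 and 3 serve only to make the graph undirected. Suppose $v$ and $u$ have configurations $Y$ and $H$, and the first exchange is good. Each exchange gives both sites weight $1/K$, and step 4 restores their original weights. From step 1 on, both have configuration

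$$(1-\kappa)H+\kappa Y. \tag{2}$$

In particular, the twin moves by at most $2\kappa$.

Identify the heavy sites with the vertices of a hypercube. *Heavy averaging* consists of $\log N$ rounds of exchanges, one for each dimension. If all heavy sites are within $\gamma$ of $X$, these exchanges are good and give each of them the mean configuration.

### 4.4 Registers

A *strand* is a list $v_1,\dots,v_\ell$ of light sites, with $\ell\in\{m,2m\}$.

**Definition 4** (*Content*) Let $g$ have no cycle of length two. A strand *holds* $g$ if, for some labelings of its sites, there are *nominal* configurations $\hat Y_1,\dots,\hat Y_\ell$ such that:

1. The configuration of $v_i$ is within $\gamma$ of $\hat Y_i$.
2. Every $\hat Y_i$ is within $\gamma$ of the segment $[X,Xg]$.
3. Consecutive terms of $X,\hat Y_1,\dots,\hat Y_\ell,Xg$ are at most $6\gamma$ apart.

It *loosely holds* $g$ if this is true with $12\gamma$ in place of $6\gamma$, and with some safe set containing the segment in place of the segment.

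A *relaxation* of a strand consists of $R$ layers, for a constant $R\ge2$ chosen in Appendix B. Layer $t$ treats in parallel all indices $i\in\{0,\dots,\ell\}$ with $i\equiv t\pmod 2$. Index $0$ resets $v_1$, index $\ell$ resets $v_\ell$, and any other index $i$ exchanges $v_i$ and $v_{i+1}$.

To *reorder* a strand, we swap adjacent entries of its list one swap at a time, and relax the new list after each swap.

The *registers* are disjoint strands of length $m$. Light sites outside the registers are *spare*. A *program* is a sequence of instructions of two kinds:

- **Invert** a register $v_1,\dots,v_m$. Relax it, and then reorder it by moving $v_2,\dots,v_m$ to the front in turn. Afterwards, the register is again read in its original order.
- **Join** two registers (only if $d=3$). List the sites of the second followed by those of the first, and relax this strand. Reorder it so that the two registers alternate, each in its own order. Then relax each register separately.

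The messages prescribed by an instruction do not depend on the contents of the registers. Every program ends by inverting each register twice, so it resets every register site. Let $B$ be the number of resets in the program.

### 4.5 The network

A *period* consists of $r$ idle rounds, the program, a parallel reset of all spare sites, and heavy averaging. Let $P$ be its length in rounds. We require

$$N\ge24m^2K,\qquad2^r>\max(P,K),\qquad\kappa B\le\gamma/4. \tag{3}$$

**Links.** Give the rounds of the period distinct nonzero offsets. The first $r$ offsets are the standard basis vectors, lowest bit first. Each site uses the offset of the current round, with one exception: the $i$-th pour of step 4 of a reset uses the offset of the $i$-th pour of step 2.

In that earlier round the light site was sending to itself, so every node sends to $P$ distinct nodes in a period. Idling and exchanges use each link in both directions, and the pours of steps 2 and 4 use the same links in opposite directions. Repeating the period is therefore round robin on an undirected $P$-regular graph.

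Within two consecutive periods, every node reaches every other node by a chain of messages. In the first period it reaches its whole site and then all heavy sites. In the second it reaches all light sites.

**Inputs.** Each register is assigned an initial content $g$ with no cycle of length two. At most three registers have $g\ne\mathrm{id}$. The $i$-th site of the register and its twin are assigned the configuration $X+\frac{i}{m+1}(Xg-X)$. All other sites are assigned $X$.

In a site assigned $Y$, node $z$ (read as an integer) has input $y_p$, where $p=\min(k,1+(z\bmod K))$. At most a fraction $3m/N$ of the nodes lie in sites not assigned $X$.

**Start-up.** There are four steps.

1. Perform the first $r$ idle rounds of a period.
2. Let every light site pour into its twin $j$ times.
3. For each register with $g\neq\mathrm{id}$, take a path of $8m^2$ heavy sites that begins with the twins of $v_m,\dots,v_1$. We place these paths on disjoint stretches of a Hamiltonian path of the hypercube. Exchange alternately along their odd and even edges, for a constant number of rounds chosen in Appendix B.
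4. Perform heavy averaging.

Every pair of sites that communicates here also communicates in a period, so start-up can use existing links. It takes $O(P)$ rounds.

### 4.6 Correctness

Fix any $\eta$-faithful rule.

**Lemma 3** (Start-up) *After start-up, light sites have weight $\delta$ and heavy sites have weight $2/K-\delta$. Every register holds its initial content, and spare sites have configuration $X$. The heavy sites share a configuration $H_1$ with $\|H_1-X\|\le6m/N$.*

*Proof* In step 1, the clusters of a node can be grouped by equal centroid. There are at most $k$ groups, their weights differ by a factor of at most $K-k+1$, and each cluster weighs at least $1/(2K)>q$. Thus only equal centroids merge, and every site reaches its assigned configuration with weight $1/K$. Step 2 sets the weights.

Each path of step 3 has its mean configuration within $2m/(8m^2)=\gamma/4$ of $X$. Appendix B shows that its exchanges are good and bring all its sites within $\gamma/4$ of that mean. Step 4 is then good too. Both steps preserve the mean of the heavy configurations, which is within $6m/N$ of $X$. □

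Call period $i$ *calm* if all earlier periods are calm and the heavy sites begin it with a common configuration $H_i$ satisfying $\|H_i-X\|\le\gamma/2$. The first period is calm.

As long as all exchanges are good, (2) and (3) keep every heavy site within $\gamma/2+2\kappa B\le\gamma$ of $X$ during a calm period. The same bound holds for spare sites, which only copy their twins. Their resets and heavy averaging are therefore good. It remains to consider the exchanges of the program. The next lemma is proved in Appendix B.

**Lemma 4** (Relaxation) *Suppose a strand that loosely holds $g$ is relaxed in a calm period, and all earlier exchanges were good. Then the exchanges of the relaxation are good, and the strand ends up holding $g$. Throughout, consecutive terms of $X,Y_1,\dots,Y_\ell,Xg$ are at most $38\gamma$ apart, where $Y_i$ is the configuration of $v_i$.*

**Lemma 5** (Instructions) *Consider an instruction in a calm period, with all earlier exchanges good. Inverting a register that holds $g$ leaves it holding $g^{-1}$. Joining registers that hold $g$ and $h$, where $(g,h)$ is safe, leaves both holding $gh$. All exchanges involved are good.*

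*Proof* If a strand holds $g$, then it loosely holds $g$ after one adjacent swap. By Lemma 4, reordering preserves content. At the end of an inversion, the reversed list holds $g$. Reading that list backwards and relabeling by $g^{-1}$ shows that the register holds $g^{-1}$.

In a join, the second register runs from $X$ to $Xh$. Relabeled by $h$, the first runs from $Xh$ to $Xgh$. All nominal configurations are within $\gamma$ of the safe triangle $\mathrm{conv}\{X,Xh,Xgh\}$, and the gap at the junction is at most $12\gamma$. So the concatenation loosely holds $gh$, and it holds $gh$ after relaxation and reordering. Taking every other site at most doubles the gaps. Each register thus loosely holds $gh$, and holds it after its own relaxation. □

Call a program *legal* for given initial contents if every join in a calm period is applied to a safe pair. By induction, a legal program has only good exchanges in calm periods, and its registers behave as in Lemma 5. We consider only legal programs from now on.

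**Lemma 6** (Slow drift) *If period $i$ is calm, then the heavy sites end it with a common configuration $H_{i+1}$ that is within $\gamma$ of $X$ and satisfies*

$$\|H_{i+1}-X\|\le\frac{6m}N+2\kappa+\frac{2\kappa Bi}N .$$

*Proof* Only the displayed bound is new. Let $Z$ be the weighted mean configuration of the heavy and spare sites, evaluated between resets. After start-up, $\|Z-X\|\le6m/N$. Spare resets and heavy averaging preserve $Z$.

Resetting a register site moves one heavy site by at most $2\kappa$, so it moves $Z$ by at most $2\kappa/N$. There have been $Bi$ such resets. Finally, spare sites carry at most a fraction $\kappa$ of the weight in $Z$, so $\|H_{i+1}-Z\|\le2\kappa$. □

## 5 Convergence time

### 5.1 Upper bound

The following bound holds for every merge rule. Besides showing how tight our lower bound is, it implies that a twist cannot last forever.

**Proposition 1** *Suppose that in any $\tau$ consecutive rounds, every node reaches every other node by a chain of messages. Suppose also that no cluster of weight $q$ is split in the first $T$ rounds. Then the nodes $\varepsilon$-disagree at no more than $\tau+4n\tau^2/(q\varepsilon^2)$ of the times $t\le T$.*

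*Proof* Let $t\ge\tau$, and let $c$ be a cluster at time $t$ whose centroid is at least $\varepsilon$ from all centroids at some node $u$. Trace $c$ back to any ancestor $c_0$ at time $t-\tau$. Both halves of every split weigh at least $q$. We can therefore follow $c_0$ forward along a chain of messages to a descendant $c'$ at $u$ at time $t$.

The centroid moves by at least $\varepsilon/2$ along one of the lineages from $c_0$ to $c$ and to $c'$. The squares of its $\tau$ steps sum to at least $\varepsilon^2/(4\tau)$. Hence

$$\mathrm{cost}(t)-\mathrm{cost}(t-\tau)\ge\frac{q\varepsilon^2}{4n\tau}.$$

The left side is nonnegative for every $t$, and its sum over all $t$ is at most $\tau$. □

### 5.2 Lower bound

**Lemma 7** (Twists are visible) *Let $g\ne\mathrm{id}$, and let consecutive terms of $X,Y_1,\dots,Y_\ell,Xg$ be at most $38\gamma$ apart. Then some $Y_i$ contains a point at distance at least $\sigma/4$ from all points of $X$.*

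*Proof* Choose $p$ with $g(p)\ne p$. The $p$-th point travels from $x_p$ to $x_{g(p)}$ in steps shorter than $\sigma/4$. In some $Y_i$, its distance from $x_p$ is between $\sigma/4$ and $\sigma/2$. It is then at least $\sigma/2$ from the other points of $X$. □

Consequently, in a calm period the nodes $(\sigma/5)$-disagree whenever a strand holds some $g\ne\mathrm{id}$ or is being relaxed with that content. Let $\beta=\gamma^2/(16K)$.

**Lemma 8** (Twists are costly) *If some register holds a permutation other than the identity at the end of every calm period, then the final cost is at least $\beta$.*

*Proof* If all periods were calm, the nodes would $(\sigma/5)$-disagree infinitely often, and no cluster of weight $q$ would ever be split. This contradicts Proposition 1.

Consider the start of the first period that is not calm. By Lemma 6, the heavy sites share a configuration $H$ with $\gamma/2<\|H-X\|\le\gamma$. Some point of $H$ is thus more than $\gamma/2$ from every point of $X$.

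Each of the $n/2$ heavy nodes has a cluster of weight at least $1/K$ centered at that point. Inputs that are not points of $X$ have total weight at most $3mn/N\le n/(4K)$. So these clusters contain weight at least $n/(4K)$ of inputs that are points of $X$, and the cost is at least $\frac1{4K}(\gamma/2)^2=\beta$. The cost never decreases. □

We can now prove the first main result.

**Theorem 1** *Fix $k\ge4$ and $0<\eta\le1/2$. There are constants $c,C>0$ with the following property. Let $n$ and $1/q$ be powers of two with $1/q\ge C$ and $n\ge C\log(1/q)$. Then there are a round-robin network on $n$ nodes, with degree and start-up length $O(\log(n/q))$, and inputs in the unit disk, such that:*

1. *Under every $\eta$-faithful rule, the nodes $c$-disagree at every time $t\le cn/q$.*
2. *Under every $\eta$-faithful rule, the final cost is at least $c$, whereas $\mathrm{OPT}=O(\log(n/q)/n)$.*
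3. *For any inputs in the unit disk and any $0<\varepsilon\le1/2$, all Push-Sum estimates are within $\varepsilon$ of the average after $O(\log(n/q)\log(1/\varepsilon))$ rounds.*

*Proof* Use one register with initial content $(123)$, and the program that inverts it twice. This program is legal, and $B$ is constant.

Since $r+\log N=\log n-1$, the period length $P=\Theta(\log(n/q))$ does not depend on $r$. Choose the least $r$ with $2^r>P$, so that $N\ge n/(4P)$. For large $C$, condition (3) holds and $6m/N+2\kappa\le\gamma/4$.

*Part 1.* By Lemma 6, at least $\gamma N/(8\kappa B)$ periods are calm. They last $\Omega(NP/q)=\Omega(n/q)$ rounds, and the nodes $(\sigma/5)$-disagree throughout them.

For the start-up phase, apply Lemma 7 to the register's assigned configurations. Some register node has an input at least $\sigma/4$ from all points of $X$, and it keeps a cluster with that centroid throughout start-up. Meanwhile, a heavy site off the path of step 3 has all its centroids within $\gamma$ of points of $X$.

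*Part 2.* Lemma 8 bounds the final cost. Using the points of $X$ as centers gives $\mathrm{OPT}\le12m/N$.

*Part 3.* Under Push-Sum, the nodes of each site agree after the first $r$ rounds. Their values then obey the formulas of Lemma 2 and (2), with no goodness condition.

At the start of a period, let $H$ be the common heavy value, and let $D$ be the largest distance from $H$ to a light value. All values stay within $D$ of $H$. By (2), the heavy values stay within $\kappa BD$ of $H$ during the period.

After a relaxation, each register value is a convex combination of heavy values and earlier register values. The latter have total coefficient at most $\gamma/2$ (Appendix B). Spare sites copy heavy values. So in the next period, $D$ is replaced by at most $(\gamma/2+2\kappa B)D\le D/2$. The true average is a convex combination of the current values, so every estimate is within $2D$ of it. □

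For $q=n^{-2}$, the network has logarithmic degree and averages to constant accuracy in $O(\log n)$ rounds. Clustering takes $\Omega(n^3)$ rounds and has approximation ratio $\Omega(n/\log n)$. For $q=2^{-\lfloor n/C\rfloor}$, averaging to constant accuracy takes $O(n)$ rounds, and clustering takes $2^{\Omega(n)}$.

These networks have $\tau=O(\log(n/q))$, and no cluster of weight $q$ is split during their calm periods. Part 1 therefore matches Proposition 1 up to a factor $O(\log^2(n/q))$.

## 6 Hardness proof

Let $d=3$ and $k\ge6$. We make the registers iterate a Boolean circuit, and erase every twist if the circuit accepts. The twists must be erased by the computation itself, since the schedule is periodic and cannot react to the outcome.

### 6.1 Boolean gates

Call a register *blank* if it holds the identity. If $g$ has no cycle of length two, then the pairs $(g,\mathrm{id})$, $(\mathrm{id},g)$ and $(g,g^{-1})$ are safe. We call them *trivial*.

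We can *copy* a register by joining it with a blank one. We can *erase* it by copying it, inverting the copy, and joining the two, which leaves both blank. By working on copies, a program can evaluate any fixed expression in products and inverses without changing its arguments, provided that every product is safe.

Let

$$a=(14352),\quad b=(12345),\quad b'=(13542),\quad e=(152),\quad f=(124).$$

Apart from trivial pairs, we use only the following products.

| Row | $g$ | $h$ | $gh$ |
|---|---|---|---|
| 1 | $e=(152)$ | $a^{-1}=(12534)$ | $(345)$ |
| 2 | $(345)$ | $e^{-1}=(125)$ | $b$ |
| 3 | $f=(124)$ | $a=(14352)$ | $(354)$ |
| 4 | $(354)$ | $f^{-1}=(142)$ | $b'$ |
| 5 | $b=(12345)$ | $b'=(13542)$ | $(143)$ |
| 6 | $b'=(13542)$ | $b=(12345)$ | $(253)$ |
| 7 | $(143)$ | $(235)$ | $a$ |
| 8 | $a=(14352)$ | $b=(12345)$ | $(254)$ |
| 9 | $a^{-1}=(12534)$ | $b'=(13542)$ | $(145)$ |
| 10 | $(254)$ | $(145)$ | $e^{-1}$ |
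| 11 | $(145)$ | $(254)$ | $f^{-1}$ |

Every entry is a 3-cycle or a 5-cycle, and in no row do $g$ and $h$ move a point to the same place. All eleven pairs are thus safe. Encode *true* by $a$ and *false* by the identity.

**Lemma 9** (Gates) *Given registers holding $a,e,f$ and a constant number of blank registers, constant-length programs with only safe joins compute NOT, AND, and the map that sends true to $(a,e,f)$ and false to $(\mathrm{id},\mathrm{id},\mathrm{id})$.*

*Proof* Put $\varphi(x)=(ex^{-1})e^{-1}$ and $\psi(x)=(fx)f^{-1}$. Both fix the identity. Rows 1–4 give $\varphi(a)=b$ and $\psi(a)=b'$. Define

$$\mathrm{NOT}(x)=ax^{-1},\qquad\mathrm{AND}(x,y)=\big(\varphi(x)\psi(y)\big)\big(\psi(y)\varphi(x)\big)^{-1}.$$

NOT uses only trivial pairs. Rows 5–7 give $\mathrm{AND}(a,a)=a$. If $x$ or $y$ is the identity, the three displayed products in AND are trivial and the result is the identity.

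For the last map, given $z$, compute $u=z\varphi(z)$ and $v=z^{-1}\psi(z)$, and output $(z,(uv)^{-1},(vu)^{-1})$. For $z=a$, rows 8–11 give $(a,e,f)$. For $z=\mathrm{id}$, all three outputs are the identity. □

### 6.2 The reduction

We reduce from *circuit iteration*: given a circuit $\Phi:\{0,1\}^s\to\{0,1\}^s$ of AND and NOT gates, does $\Phi^t(0^s)$ have first bit 1 for some $t\ge1$? This problem is PSPACE-complete, since $\Phi$ can compute one step of a polynomial-space machine. In a yes-instance, such a $t$ exists with $t\le2^s$.

**Theorem 2** *Fix $k\ge6$ and $0<\eta\le1/2$. There are a constant $\beta>0$ and a polynomial-time reduction that maps a circuit to a round-robin network, a quantum $q$ written in binary, and rational inputs in the unit ball of $\mathbb R^3$, such that under every $\eta$-faithful rule:*

1. *For a yes-instance, the final cost is at most $n^{-1/2}\le\beta/2$.*
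2. *For a no-instance, the final cost is at least $\beta$.*

*Hence, for each such rule, approximating the final cost within additive error $\beta/5$ is PSPACE-hard.*

*Proof* Three *constant registers* initially hold $a,e,f$. There are also $s$ *state registers* and polynomially many work registers, all initially blank. The program does the following, using Lemma 9.

1. Replace the state $x$ by $\Phi(x)$.
2. Compute $z=\mathrm{NOT}(x_1)$, and replace each $x_i$ by $\mathrm{AND}(x_i,z)$.
3. Apply the last map of Lemma 9 to $z$, and then replace the constant registers by its outputs.
4. Erase the work registers, and invert every register twice.

While the first bit is 0, each calm period performs one iteration of $\Phi$ and restores the constants. Once that bit becomes 1, the period ends with all registers blank, and they remain blank. The program is therefore legal. Its number of resets $B$ is polynomial in the size of $\Phi$, and is independent of $N$, $r$ and $q$.

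Set $N=4^r$, and let $q$ be the largest power of $1/2$ for which

$$\kappa B\,2^s\le1/N. \tag{4}$$

Then $\log(1/q)=O(r+s+\log B)$ and $P=O(B(r+s+\log B))$. Choose the least $r$ for which $2^r$ exceeds $P$, the number of register sites, and a sufficiently large constant. Condition (3) holds. Both $n=2\cdot8^r$ and $\log(1/q)$ are polynomial, and the instance can be written down in polynomial time.

*No-instances.* A constant register holds $a$ at the end of every calm period. By Lemma 8, the final cost is at least $\beta$.

*Yes-instances.* By Lemma 6 and (4), the first $2^s$ periods are calm, and each ends with $\|H-X\|\le(6m+4)/N$. At the end of one of them all registers are blank. Every site is then within $2\gamma$ of $X$ in some labeling, and we fix these labelings.

Any exchange between two such sites is good and leaves both within $2\gamma$ of $X$. So from this time on, only clusters with the same label merge, and the weighted mean $M$ of all site configurations is constant. At the end of a period, light sites carry a fraction $\kappa$ of the weight. Hence

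$$\|M-X\|\le\frac{6m+4}N+2\kappa=O(1/N).$$

Let $\pi_p=1/K$ for $p<k$, and $\pi_k=(K-k+1)/K$. The clusters labeled $p$ have total weight $\pi_pn$ and mean centroid $M_p$. By convexity, at all later times

$$\frac1n\sum_cw(c)|\mu(c)|^2\ \ge\ \sum_p\pi_p|M_p|^2\ \ge\ \sum_p\pi_p|x_p|^2-2\|M-X\|,$$

where $x_p$ again denotes the $p$-th point of $X$. By the choice of inputs,

$$\frac1n\sum_i|val_i|^2\le\sum_p\pi_p|x_p|^2+\frac{3m}N .$$

Equation (1) now bounds the final cost by $O(1/N)=O(n^{-2/3})$. With a large enough constant in the choice of $r$, this is at most $n^{-1/2}\le\beta/2$. □

## 7 Conclusion

Synchrony, fast averaging and locally optimal merges do not suffice to make split-and-merge clustering fast, accurate or predictable. For faithful rules with $k\ge4$ in the plane, any general time bound must depend on the quantum $q$ or be exponential in $n$. With $k\ge6$ in $\mathbb R^3$ and $q$ given in binary, the cost of the limit cannot be approximated in polynomial time unless P = PSPACE.

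These are worst-case results, and they do not contradict the experiments of [5]. We do not claim that the Expectation Maximization rule of that paper is faithful, since its outcome depends on its initialization and on covariances. It remains open whether comparable lower bounds hold on the line, or under uniformly random gossip on the complete graph.

## Appendix A: No collisions

*Proof of Lemma 1* View a pair $(p,p')$ of distinct indices as a directed edge with vector $x_p-x_{p'}$. Choose $X$ so that any $d$ or fewer edges that form a forest have linearly independent vectors. The vectors of a forest can be prescribed freely, so each of these finitely many conditions excludes a proper algebraic set. A rational choice in the unit ball therefore exists.

Suppose points $p\ne p'$ coincide in some configuration of a safe triangle. Then a convex combination of the vectors of

$$E_1=(p,p'),\qquad E_2=h(E_1),\qquad E_3=g(E_2)$$

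vanishes. No one of these edges is the reverse of another, because $h$, $g$ and $gh$ have no cycle of length two. If the distinct edges among them formed a forest, this would contradict independence.

So the three edges form a triangle. Any two of their vectors are independent, so the only linear relation among them, up to scaling, is the sum around the triangle. The coefficients are nonnegative, so the edges are cyclically oriented. Write $E_1=(u,v)$, and let $w$ be the third vertex. There are two cases:

- $E_2=(v,w)$ and $E_3=(w,u)$. Then $h(v)=g(v)=w\ne v$.
- $E_2=(w,u)$ and $E_3=(v,w)$. Then $h(u)=g(u)=w\ne u$.

Both contradict safety. For a safe segment there are only two edges, so the forest case applies, even when $d=2$. The union of the safe sets is compact, which gives $\sigma>0$. □

## Appendix B: Relaxation

Consider simple random walk on $\{0,\dots,\ell\}$, absorbed at both ends. Choose $R\ge2$ so that, for every $\ell\le2m$ and every starting point, the walk survives $R-1$ steps with probability at most $\gamma/2$.

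*Proof of Lemma 4* We update the nominal configurations alongside the real ones. An exchange averages them. A reset sets the nominal configuration to $X$ at $v_1$, and to $Xg$ at $v_\ell$. By convexity, nominal configurations stay within $\gamma$ of the safe set.

Define $U^t_0=X$ and $U^t_\ell=Xg$, and for $0<i<\ell$,

$$U^1_i=\frac{\hat Y_i+\hat Y_{i+1}}2,\qquad U^{t+1}_i=\frac{U^t_{i-1}+U^t_{i+1}}2. \tag{5}$$

By induction, after layer $t$ the sites treated by index $i$ have nominal configuration $U^t_i$.

Consecutive terms of $U^1$ are at most $18\gamma$ apart. Each consecutive difference of $U^{t+1}$, including the two at the ends, is the average of two such differences of $U^t$. So the bound $18\gamma$ persists. Consecutive nominal configurations, including the endpoints $X$ and $Xg$, are therefore always at most $36\gamma$ apart.

We show by induction that each real configuration stays within $\gamma$ of its nominal one. Suppose this holds before a layer. The twin of $v_1$ is within $\gamma$ of $X$. The twin of $v_\ell$, relabeled by $g$, is within $\gamma$ of $Xg$. So every exchange in the layer is between configurations at most $38\gamma$ apart, one of which is within $2\gamma$ of the safe set. These exchanges are good.

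Averaging preserves the error bound. A reset site takes its twin's new configuration, which is still within $\gamma$ of $X$ or $Xg$, respectively, because the period is calm. This completes the induction and gives the $38\gamma$ bound of the lemma.

Finally, let $L_i=X+\frac i\ell(Xg-X)$. The differences $U^t_i-L_i$ obey the recursion in (5), vanish at both ends, and initially have norm at most 2. By the choice of $R$, $\|U^R_i-L_i\|\le\gamma$. The final nominal configurations are thus within $\gamma$ of $[X,Xg]$, with gaps of at most $4/\ell+2\gamma\le6\gamma$. The strand holds $g$. □

**Push-Sum.** Under Push-Sum, the real values obey (5), with the current values of the twins at the two ends. After $R$ layers, the total coefficient on the initial interior terms is the survival probability of the walk, which is at most $\gamma/2$. This is the bound used in Theorem 1.

**Start-up paths.** In step 3 of start-up, the configurations $Y_1,\dots,Y_\ell$ of a path lie on a safe segment, and consecutive ones are at most $2\gamma$ apart. An unpaired end site keeps its configuration. So (5) applies with $\hat Y_i=Y_i$ and the end conditions

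$$U^1_0=Y_1,\quad U^1_\ell=Y_\ell,\quad U^{t+1}_0=U^t_1,\quad U^{t+1}_\ell=U^t_{\ell-1}.$$

Each new consecutive difference is half the sum or half the difference of two old ones, so all of them remain at most $2\gamma$. Every exchange is thus between configurations on the segment that are at most $4\gamma$ apart, and is good.

Periodic pairwise averaging on a connected graph converges to the mean, because each full sweep strictly contracts the vectors of mean zero. The path has constant length, so a constant number of rounds brings all its sites within $\gamma/4$ of their mean.
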